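\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Pk}{\mathfrak{P}_{\le k}}
\newcommand{\Wk}{\mathfrak{W}_k}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\re}{Re}

\title{The price of exactness in distribution-free inference\\ on the number of changepoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

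\begin{abstract}
Conformal lower confidence bounds on the number $K$ of changepoints rest on $p$-values that are valid but conservative. We ask whether the hypothesis $K\le k$ has a powerful \emph{exact} test, one whose rejection probability equals $\alpha$ under every piecewise exchangeable null distribution. Exact confidence bounds turn out to be degenerate. Exact tests do exist, and we build them from arbitrary local permutation statistics. We then determine their reach against every sequence of independent observations. Up to lower-order terms, the largest count that an exact test can reject lies between $W/10$ and $W$, where $W$ is a Hellinger segmentation cost that measures how many changes can be located individually. In two settings we find the sharp constant. One is a partial conjunction version of the problem, at all signal strengths. The other is a sequence of many weak changes, where exact tests certify one changepoint per nat of Kullback--Leibler divergence. The loss can be polynomial: there are sequences on which a conservative conformal bound certifies more than $\sqrt n$ changepoints and no exact test certifies $\log^2 n$.
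\end{abstract}

\noindent\textbf{Keywords:} Changepoint count, conformal inference, exact $p$-values, similar tests, partial conjunction, Hellinger distance.

\section{Introduction}

This paper studies exact tests for the number of changepoints in a data sequence. Hore and Ramdas \cite{HRcount} introduced CLOCC, a distribution-free lower confidence bound on this number. It computes a permutation $p$-value for each candidate segmentation and maximizes over segmentations of a given size. Their randomized variant, CLOCC-exact, makes each individual $p$-value exactly uniform. The maximum remains conservative, and in their first experiment CLOCC covers with frequency above $0.96$ at nominal level $0.9$. It is therefore natural to ask whether the $p$-value for the count itself can be made exact, and what that would do to power. With no changepoints under the null, exactness is free, since one only has to break ties at random. We show that with many changepoints exactness is still attainable, but that it has a price which can be computed.

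\subsection{Problem setting}

We observe $\bX=(X_1,\ldots,X_n)$ with $n\ge2$. The entries lie in a measurable space $\X$ that has measurable singletons and at least two points. The null model is that of \cite{HRcount}.

\begin{assumption}\label{ass}
The index set $[n]=\{1,\ldots,n\}$ splits into consecutive segments such that each segment of $\bX$ is exchangeable and different segments are independent.
\end{assumption}

The changepoint count $K$ is the smallest number of cuts in such a splitting. We write $\Pk$ for the set of laws with $K\le k$. Every product law $Q=\bigotimes_iQ_i$ is piecewise i.i.d., with count
\[
K(Q)=\#\{i:Q_i\ne Q_{i+1}\}.
\]
A distribution-free lower confidence bound (DF-LCB) is a statistic $\hat L$, possibly depending on an independent seed $\zeta$, with $\P(\hat L\le K)\ge1-\alpha$ under every law satisfying Assumption~\ref{ass}.

\subsection{The goal}

A test is a measurable map $\phi:\X^n\to[0,1]$, read as a probability of rejection. Throughout, $\alpha\in(0,1)$ is fixed and $0\le k\le n-1$.

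\begin{definition}[Exact tests]
A test $\phi$ is \emph{exact for $k$} if $\E_Q\phi=\alpha$ for all $Q\in\Pk$. It is \emph{weakly exact for $k$} if $\E_Q\phi=\alpha$ for all product laws $Q$ with $K(Q)=k$.
\end{definition}

Our constructions are exact, and our impossibility results for $K$ cover all weakly exact tests. A $p$-value that is uniform whenever $K=k$ gives a weakly exact test. Conversely, an exact test gives a uniform $p$-value: draw uniformly from $[0,\alpha]$ after a rejection and from $(\alpha,1]$ otherwise. Every unbiased test of $k$ against $k+1$ changepoints is also weakly exact (Lemma~\ref{lem:limit}).

Given the law $P$ of the data, we want the largest $k$ for which some exact test rejects with high probability under $P$. We call this the count that exact tests can \emph{certify}.

\subsection{Related work}

\noindent\textbf{Lower bounds on the changepoint count.}
Multiscale tests yield such bounds in \cite{FMS,JW}. CLOCC \cite{HRcount} extends conformal changepoint localization \cite{HRloc} to the count, and \cite{Yu} adapts it to corrupted data. All of these control the error through an inequality. We know of no earlier analysis of exact distribution-free tests for $k\ge1$.

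\medskip\noindent\textbf{Exact tests of composite nulls.}
Exact tests are classically called similar \cite{Linnik}. The closest general result is due to Zhang, Ramdas and Wang \cite{ZRW}. For a finite null, they show that a nontrivial exact $p$-value exists precisely when the alternative lies outside the linear span of the null. Our results measure the distance to that span for the changepoint null, and locate the count at which it collapses.

\medskip\noindent\textbf{Partial conjunction.}
The hypothesis that at most $k$ of $N$ nulls are false is studied in \cite{BH,WO}, and \cite{LZJ} reduces the conservativeness of its standard tests. When $N=2$, $k=1$ and $1/\alpha$ is an integer, there is an exact test that rejects whenever the maximum $p$-value does \cite{MC}; see \cite{Berger,vG} for related constructions and \cite{PW} for a critique. So exactness costs no power in that case. We show that for large $N$ it does.

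\medskip\noindent\textbf{Sources of the techniques.}
Exact tests are relatives of resilient functions \cite{Chor}, whose duality with $L^1$ polynomial approximation is used in \cite{DFTWW}. Approximating a square root and then squaring is familiar from the polynomial method for quantum algorithms \cite{Beals}. The M\"obius factors in Section~\ref{sec:method} and the quadratic families in the proof of Theorem~\ref{thm:bets} follow the pattern of Lempert's duality for extremal analytic discs \cite{Lempert}, here in the unit ball of $L^1$ \cite{DT}. Our proofs do not rely on results from these works.

\subsection{Our approach}

\noindent\textbf{Impossibility of an exact DF-LCB.}
A bound with coverage exactly $1-\alpha$ can only take the values $0$ and $n-1$. Exactness must therefore be sought one $k$ at a time.

\medskip\noindent\textbf{A construction of exact tests.}
We add a uniformly small correction to a smoothed threshold test. The resulting tests have three guarantees.
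\begin{enumerate}
\item \textbf{Finite-sample exactness.} The rejection probability equals $\alpha$ on all of $\Pk$, for any choice of the underlying local statistics.
\item \textbf{Instance-wise optimality.} For every independent sequence, a suitable choice certifies, to leading order, at least a tenth of what any exact test can.
\item \textbf{Sharp constants.} For the partial conjunction null, and for weak changes, a suitable choice is optimal to first order.
\end{enumerate}

\paragraph{Organization of the paper.}
Section~\ref{sec:nolcb} treats confidence bounds and Section~\ref{sec:method} constructs the tests. Section~\ref{sec:reach} characterizes the certifiable count, and Section~\ref{sec:bets} finds the best local statistics. Section~\ref{sec:weak} compares exact tests with CLOCC. All proofs are in the appendix.

\section{A non-trivial exact DF-LCB is impossible}\label{sec:nolcb}

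Coverage is automatic when $K=n-1$, so we can only ask for exact coverage when $K\le n-2$. Even this leaves nothing useful.

\begin{proposition}\label{prop:nolcb}
Let $\hat L:\X^n\times[0,1]\to\{0,\ldots,n-1\}$ satisfy $\P_Q(\hat L\le K(Q))=1-\alpha$ for every product law $Q$ with $K(Q)\le n-2$. Then for every $\bx$, almost surely $\hat L(\bx,\zeta)\in\{0,n-1\}$. In particular, $\P_Q(\hat L=0)=1-\alpha$ for all those $Q$.
\end{proposition}

A single value of $k$ is different. Take $k+1$ disjoint windows, compute a randomized permutation $p$-value in each, and add these modulo one. If $K\le k$, some window contains no changepoint, so the sum is exactly uniform. This test is fragile, however, because one uninformative window destroys its power. The next section removes that defect.

\section{Exact conformal tests of the changepoint count}\label{sec:method}

\subsection{Background: CLOCC}

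For a set $\mathbf t$ of $k$ cuts, CLOCC ranks a score of the data among its values under all permutations within the segments of $\mathbf t$. This gives a $p$-value $p_{\mathbf t}$. The bound is the least $k$ with $\max_{|\mathbf t|=k}p_{\mathbf t}>\alpha$. Its universality theorem \cite[Theorem 4]{HRcount} states that every nonrandomized DF-LCB equals the CLOCC bound for some score.

\subsection{From local bets to an exact test}

The construction has two ingredients.

\medskip\noindent\textbf{(1) Windows.}
Fix disjoint intervals $I_1,\ldots,I_N\subseteq[n]$. Let $\Wk$ be the set of laws that are invariant under permutations within $I_j$ for all but at most $k$ indices $j$. This is a partial conjunction null. A cut splits at most one window, so $\Pk\subseteq\Wk$.

\medskip\noindent\textbf{(2) Bets.}
For a function $f$ of the observations in one window, let $\Av f$ be its average over all permutations of that window. Fix $b\in(0,1)$. A \emph{bet} on $I_j$ is a function $u_j:\X^{I_j}\to[-b,b]$ with $\Av u_j\equiv0$. Any bounded local statistic becomes a bet after centering and scaling.

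\medskip
Bets give a conservative bound directly:
\begin{equation}\label{eq:cons}
\hat L=\max\Bigl\{0,\ \Bigl\lceil \frac1b\sum_{j=1}^Nu_j-\sqrt{2N\log(1/\alpha)}\Bigr\rceil\Bigr\}.
\end{equation}
Indeed, the split windows contribute at most $K$ to $\sum_ju_j/b$. Permuting the other windows independently at random does not change the law of the data, and Hoeffding's inequality applies to their contribution.

An exact test has to use the bets differently. Define
\[
r(u)=\frac{2u}{1+u}=2u-\frac{2u^2}{1+u},\qquad R=\sum_{j=1}^Nr(u_j),\qquad \gamma=\frac{2b}{1-b},\qquad v=2k+3N\gamma^2 .
\]
Note that $r$ is concave and $|r(u_j)|\le\gamma$. Choose $0<\delta\le\min\{\alpha,1/e\}$, and put
\[
\ell=\log(1/\delta),\qquad \tau=k+4\sqrt{v\ell},\qquad \lambda=\sqrt{\ell/v}.
\]
If $\lambda\gamma>1$, set $\phi\equiv\alpha$. Otherwise proceed as follows.
\begin{enumerate}
\item For $s=\lambda+\ii y$ with $y\in\mathbb R$, let $w=w(s)$ be the solution of $1/w-w=2s$ with $|w|<1$. Define
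\[
F_j(z)=\frac{1+u_j/z}{1+u_jz}+c_j,\qquad c_j=e^{s\,r(u_j)}-\frac{1+u_j/w}{1+u_jw}.
\]
\item Average over the unit circle against the Poisson kernel:
\[
S_s=\frac{w^{-k}}{2\pi}\int_{-\pi}^{\pi}e^{\ii k\theta}\prod_{j=1}^NF_j(e^{\ii\theta})\,\frac{1-|w|^2}{|e^{\ii\theta}-w|^2}\,d\theta .
\]
\item With $\Phi$ the standard normal distribution function, set
\begin{equation}\label{eq:test}
\Gamma=\re\frac1{2\pi}\int_{\mathbb R}S_s\,e^{-s\tau+2vs^2}\,\frac{dy}{s},\qquad
\phi=\alpha+\frac{1-\alpha}{1+\delta}\left\{\Phi\Bigl(\frac{R-\tau}{2\sqrt v}\Bigr)-\Gamma\right\}.
\end{equation}
\end{enumerate}

The idea is that $F_j$ has a pole at the origin with residue $u_j$. Taking a null expectation removes this pole for every unsplit window, so at most $k$ poles survive. Hence $S_s$ has the same null expectation as $e^{sR}=\prod_jF_j(w)$. But $S_s$ is much smaller than $e^{sR}$ when $R$ is well above $k$, because the M\"obius factors have modulus one on the circle.

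\begin{theorem}[Exactness]\label{thm:exact}
The function $\phi$ takes values in $[0,1]$ and satisfies $\E_Q\phi=\alpha$ for every $Q\in\Wk$. In particular it is exact for $k$. Moreover,
\[
\phi\ge1-3\delta\qquad\text{whenever}\qquad R\ge k+7\sqrt{v\ell}.
\]
\end{theorem}

No search over segmentations is needed. Since exactness holds for all bets, they may be learned from the odd-indexed observations and applied to the even-indexed ones, as in CLOCC-split.

\section{How many changepoints can an exact test certify?}\label{sec:reach}

For laws $P_1,Q_1$ on $\X$, let $\beta(P_1,Q_1)=1-\bigl(\int\sqrt{dP_1\,dQ_1}\bigr)^2$. This is within a constant factor of their squared Hellinger distance. For an arbitrary product law $P=\bigotimes_iP_i$, define
\begin{equation}\label{eq:W}
W(P)=\inf_{Q=\bigotimes_iQ_i}\Bigl\{K(Q)+2\sum_{i=1}^n\beta(P_i,Q_i)\Bigr\}.
\end{equation}
This is a Hellinger version of the Potts functional used in penalized segmentation \cite{Boysen}. Our main result is that it determines the certifiable count for every independent sequence, with no condition on spacings, jump sizes or the sample space.

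\begin{theorem}[The certifiable count]\label{thm:main}
Let $P$ be any product law on $\X^n$, and write $W=W(P)$.
\begin{enumerate}
\item[(i)] If $k>W$, every test $\phi$ that is weakly exact for $k$ satisfies
\[
|\E_P\phi-\alpha|\le\exp\Bigl(-\frac{(k-W)^2}{16k}\Bigr).
\]
\item[(ii)] Let $0<\delta\le\min\{\alpha,1/e\}$. If $k<W/10-300\sqrt{W\log(1/\delta)}$, there are windows and bets for which the exact test \eqref{eq:test} has $\E_P\phi\ge1-4\delta$.
\end{enumerate}
\end{theorem}

Part (i) rests on a rigidity property. Replacing the law of one observation normally creates two changepoints, but an exact test is forced to treat it as one (Lemma~\ref{lem:outlier}). We combine this with an expansion of the square root of the density of $P$.

The functional $W$ has a direct meaning. Let $D(P)$ be the largest number of disjoint intervals on each of which the law of the data is at total variation distance at least $0.3$ from every exchangeable law. Each such interval carries appreciable evidence of a change by itself.

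\begin{proposition}\label{prop:locate}
For every product law $P$, we have $0.18\,D(P)\le W(P)\le6D(P)+4$.
\end{proposition}

Thus, up to constants, an exact test can count only as many changes as can be located.

\section{Role of the bets}\label{sec:bets}

We now fix the windows and ask for the best bets. The answer also shows that the transformation $r$ cannot be improved.

Suppose that the windows partition $[n]$ and are independent under $P$. Dependence within a window is allowed. Let $p$ be the density of one window with respect to a permutation-invariant measure, and let $\sigma=\Av\mathbf 1\{p>0\}$. On each orbit of the permutation group, define a constant $q$ and a function $u^*$ as follows.
\begin{itemize}
\item If $\sigma>1/2$, let $q>0$ be the unique solution of $\Av\min\{\sqrt{p/q},2\}=1$, and set
\[
u^*=\min\{\sqrt{p/q},\,2\}-1 .
\]
\item If $\sigma\le1/2$, set $q=0$. Put $u^*=1$ where $p>0$, and $u^*=-\sigma/(1-\sigma)$ where $p=0$.
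\end{itemize}
In both cases $|u^*|\le1$ and $\Av u^*=0$. Write $u_j^*$ for this function on window $j$, and let
\[
\rho_j=\E_P\,r(u_j^*),\qquad \rho=\sum_{j=1}^N\rho_j .
\]

\begin{theorem}[Optimal bets]\label{thm:bets}
We have $0\le\rho_j\le1$, and $\E_P\,r(u)\le\rho_j$ for every bet $u$ on $I_j$. Furthermore:
\begin{enumerate}
\item[(i)] If $k>\rho$, every test with $\E_Q\phi=\alpha$ for all $Q\in\Wk$ satisfies
\[
|\E_P\phi-\alpha|\le \frac{9\sqrt\rho}{k-\rho}.
\]
\item[(ii)] If $k\le b\rho-28\sqrt{N\ell}/(1-b)$, the test \eqref{eq:test} with bets $bu_j^*$ has $\E_P\phi\ge1-4\delta$.
\end{enumerate}
\end{theorem}

When $\rho/\sqrt N\to\infty$, the best power of an exact partial conjunction test therefore drops from $1$ to $\alpha$ at $k=(1+o(1))\rho$. Unlike the optimal conformal score of \cite{HRcount}, which is a likelihood ratio, the optimal bet is a clipped square root of one.

For a window of two independent observations with laws $P_1$ and $P_2$, one finds $\rho_j=\beta(P_1,P_2)$. If instead the two orderings of a fixed pair of values have probabilities $a$ and $1-a$, then $\rho_j=1-2\sqrt{a(1-a)}$. This is twice the expression appearing in the first linear programming bound for codes \cite{MRRW}.

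\section{Weak changes: one changepoint per nat}\label{sec:weak}

We return to the changepoint null and consider many small changes. In this regime the constant in Theorem~\ref{thm:main}(i) is sharp.

Let $P=\bigotimes_iP_i$, where $P_i$ has density $1+g_i$ with respect to a law $Q_0$ and $|g_i|\le\kappa$. Split $[n]$ into $N=n/m$ windows of length $m$, and let $\bar g_j$ be the average of the functions $g_i$ over $i\in I_j$. With norms in $L^2(Q_0)$, put
\[
\En=\frac12\sum_{i=1}^n\|g_i\|^2=(1+O(\kappa))\,\mathrm{KL}(P\,\|\,Q_0^n).
\]
All these objects may depend on $n$.

\begin{theorem}[The price of exactness]\label{thm:weak}
Fix $\varepsilon\in(0,1)$ and $c_0>0$. Suppose that, as $n\to\infty$,
\[
m\kappa^2\to0,\qquad n\kappa^2\to\infty,\qquad \En\ge c_0n\kappa^2,\qquad m\sum_{j=1}^N\|\bar g_j\|^2=o(n\kappa^2).
\]
\begin{enumerate}
\item[(i)] If $k\le(1-\varepsilon)\En$, there are tests exact for $k$ with $\E_P\phi\to1$.
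\item[(ii)] If $k\ge(1+\varepsilon)\En$, all tests weakly exact for $k$ have $\E_P\phi\to\alpha$.
\item[(iii)] There is an instance of CLOCC with $\P_P\bigl(\hat L\ge c_0^2\,n\kappa/(40\sqrt m)\bigr)\to1$.
\end{enumerate}
\end{theorem}

The last assumption says that the perturbations roughly cancel within each window. The count in (iii) exceeds $\En$ by a factor of order $(m\kappa^2)^{-1/2}$, which diverges. Both counts use the same bets. The conservative bound \eqref{eq:cons} may rescale small bets to unit size, whereas the exact test cannot.

For example, let Bernoulli data alternate between means $(1+\kappa)/2$ and $(1-\kappa)/2$ every $\Delta$ steps, and take $m=2\Delta$. If $\Delta\kappa^2\to0$ and $K\Delta\kappa^2\to\infty$, then
\[
\text{exact tests certify }\ (1+o(1))\,\frac{K\Delta\kappa^2}{2},\qquad
\text{CLOCC certifies order }\ K\sqrt{\Delta\kappa^2}.
\]
With $\Delta=1$ and $\kappa=n^{-1/2}\log n$, these counts are $\tfrac12\log^2n$ and order $\sqrt n\log n$.

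\section{Discussion}

Exact distribution-free tests of the changepoint count exist, and their reach is the segmentation cost $W$. Only a test that is not exact can go further and count changes too weak to locate. In this sense the overcoverage of CLOCC is not simply wasted error budget.

The results have three limitations. First, the price is paid for equality. Rejecting when \eqref{eq:cons}, computed at level $\delta$, exceeds $k$, and otherwise with probability $\alpha$, keeps all null rejection probabilities in $[\alpha,\alpha+\delta]$. Second, our power statements use bets tuned to $P$. The impossibility results hold even with this knowledge, but we do not study the cost of learning the bets. Third, we have not closed the factor of ten in Theorem~\ref{thm:main} for general sequences, and we do not know whether the transition is always sharp.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:nolcb}}

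\begin{lemma}\label{lem:limit}
A product law $Q$ with $K(Q)\le k$ is a total variation limit of product laws with exactly $k$ changepoints. Hence, if $\phi$ is weakly exact for $k$, then $\E_Q\phi=\alpha$ for all such $Q$.
\end{lemma}

\begin{proof}
Choose $k$ cuts that include those of $Q$, and choose distinct points $x,x'\in\X$. Mix each marginal of $Q$ with weight $\epsilon$ of a point mass, placed at $x$ and at $x'$ on alternate segments. For all small $\epsilon>0$, adjacent segments have different marginals. The law moves by at most $n\epsilon$ in total variation.
\end{proof}

For $k\le n-2$, the test $\phi_k(\bx)=\P(\hat L(\bx,\zeta)>k)$ is weakly exact for $k$. By Lemma~\ref{lem:limit}, the nonnegative function $\phi_0-\phi_{n-2}$ has mean zero under every i.i.d.\ law. Each $\bx$ has positive probability under i.i.d.\ sampling from its own entries. Therefore
\[
\P\bigl(1\le\hat L(\bx,\zeta)\le n-2\bigr)=\phi_0(\bx)-\phi_{n-2}(\bx)=0 .
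\]
The last claim follows, since $\hat L\le K(Q)$ then means $\hat L=0$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

If $\lambda\gamma>1$, then $\ell>3N$ and $R\le N\gamma\le\sqrt{Nv/3}<\sqrt{v\ell}$. The last claim is then vacuous and $\phi\equiv\alpha$ works. Assume from now on that $\lambda\gamma\le1$.

\medskip\noindent\textbf{Step 1: estimates on $w$ and $c_j$.}
The two solutions of $1/w-w=2s$ have product $-1$. Neither lies on the unit circle, where $1/w-w$ is purely imaginary. So exactly one has $|w|<1$.

Since $2\lambda=(|w|^{-2}-1)\re w$, we have $\re w>0$. Hence $|1+w|^2\ge1+|w|^2\ge\max\{1,2|w|\}$. The identity $(1-w)(1+w)=2sw$ now gives
\[
|1-w|\le2|s|,\qquad \Bigl|\frac{1-w}{1+w}\Bigr|\le|s|,\qquad \frac1w=1+s+s\,\frac{1-w}{1+w}.
\]
As $|1+s|\le1+\lambda+|s|^2/2$, it follows that
\begin{equation}\label{eq:w}
|w|^{-1}\le\exp\bigl(\lambda+\tfrac32|s|^2\bigr).
\end{equation}
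Write $u=u_j$. Using $(1+u/w)/(1+uw)=1+2su/(1+uw)$, we obtain
\[
c_j=\bigl(e^{s\,r(u)}-1-s\,r(u)\bigr)+\frac{2su^2(w-1)}{(1+u)(1+uw)}.
\]
The first term has modulus at most $\tfrac12e^{\lambda\gamma}\gamma^2|s|^2$. The second has modulus at most $4b^2|s|^2/(1-b)^2=\gamma^2|s|^2$. Thus $|c_j|\le\frac52\gamma^2|s|^2$.

For $|z|=1$ we have $|1+u/z|=|1+uz|$, so $|F_j(z)|\le1+|c_j|$. The Poisson kernel is a probability density. Together with \eqref{eq:w}, this gives, for every data sequence,
\begin{equation}\label{eq:S}
|S_s|\le|w|^{-k}\prod_j(1+|c_j|)\le\exp\bigl(k\lambda+v|s|^2\bigr).
\end{equation}

\noindent\textbf{Step 2: null expectations.}
We have
\[
F_j(z)=\frac{u_j}{z}+\frac{1-u_j^2}{1+u_jz}+c_j .
\]
Because $\Av u_j=0$, the function $\Av F_j(z)$ is holomorphic for $|z|<1/b$. So is $zF_j(z)$.

Let $Q\in\Wk$, and let $J$ be its set of exceptional windows, with $|J|\le k$. Averaging over permutations of the other windows shows that
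\[
z^k\,\E_Q\prod_jF_j(z)=z^{k-|J|}\,\E_Q\Bigl[\prod_{j\in J}zF_j(z)\prod_{j\notin J}\Av F_j(z)\Bigr].
\]
The right side is holomorphic near the closed unit disc. By the Poisson formula,
\begin{equation}\label{eq:same}
\E_QS_s=\E_Q\prod_jF_j(w)=\E_Qe^{sR}.
\end{equation}
The two-sided Laplace transform of $x\mapsto\Phi(x/(2\sqrt v))$ is $e^{2vs^2}/s$ for $\re s>0$. Inverting it gives
\[
h:=\Phi\Bigl(\frac{R-\tau}{2\sqrt v}\Bigr)=\frac1{2\pi}\int_{\mathbb R}e^{sR}\,e^{-s\tau+2vs^2}\,\frac{dy}s .
\]
By \eqref{eq:same} and Fubini's theorem, $\E_Qh=\E_Q\Gamma$. Fubini applies because $R$ is bounded and because of the estimate in Step 3. Hence $\E_Q\phi=\alpha$.

\medskip\noindent\textbf{Step 3: the correction is small.}
By \eqref{eq:S} and $|s|\ge\lambda$,
\[
|\Gamma|\le\frac{e^{-\lambda(\tau-k)+3v\lambda^2}}{2\pi\lambda}\int_{\mathbb R}e^{-vy^2}dy=\frac{e^{-\ell}}{2\sqrt{\pi\ell}}\le\delta .
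\]
So $-\delta\le h-\Gamma\le1+\delta$, which gives $0\le\alpha-\delta\le\phi\le1$. It also gives $1-\phi\le1-h+2\delta$. If $R\ge k+7\sqrt{v\ell}$, then $1-h\le1-\Phi(\frac32\sqrt\ell)\le\delta$. \qed

\subsection{Proof of results from Section~\ref{sec:reach}}

\begin{lemma}\label{lem:outlier}
Let $\phi$ be weakly exact for $k$, let $Q$ be a product law, and let $T\subseteq[n]$ satisfy $K(Q)+|T|\le k$. Replace $Q_t$ by an arbitrary finite signed measure $\nu_t$ for each $t\in T$. Then $\phi-\alpha$ integrates to zero against the resulting product measure.
\end{lemma}

\begin{proof}
By multilinearity we may assume $\nu_t\ge0$. For numbers $\epsilon_t\ge0$ and $a_t\in\{0,\ldots,n\}$, put
\[
M_i=Q_i+\sum_{t\in T}\epsilon_t\,\mathbf 1\{i\le a_t\}\,\nu_t .
\]
The sequence $M_1,\ldots,M_n$ changes at most $K(Q)+|T|$ times. So $\bigotimes_iM_i$ is a multiple of a product law with at most $k$ changepoints. Lemma~\ref{lem:limit} gives $\int(\phi-\alpha)\,d\bigotimes_iM_i=0$.

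This integral is a polynomial in the $\epsilon_t$, so the coefficient of $\prod_t\epsilon_t$ vanishes:
\[
\sum_{\iota}H(\iota)\prod_{t\in T}\mathbf 1\{\iota(t)\le a_t\}=0 .
\]
Here $\iota$ runs over injections $T\to[n]$, and $H(\iota)$ is the integral of $\phi-\alpha$ against $Q$ with $Q_{\iota(t)}$ replaced by $\nu_t$ for each $t$. For each $t$ in turn, subtract the identity with $a_t=t-1$ from the one with $a_t=t$. Only the term with $\iota(t)=t$ for all $t$ remains, and so it is zero.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}(i)}

Fix a product law $Q$, put $\beta_i=\beta(P_i,Q_i)$, and suppose that
\[
W_Q:=K(Q)+2\sum_i\beta_i<k .
\]
Take densities $p_i,q_i$ with respect to a common measure. Write $\sqrt{p_i}=f_i^0+f_i^1$, where $f_i^0$ is the orthogonal projection of $\sqrt{p_i}$ onto $\sqrt{q_i}$. Then $\|f_i^0\|_2^2=1-\beta_i$ and $\|f_i^1\|_2^2=\beta_i$. The joint density $p$ satisfies
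\[
\sqrt p=\sum_{T\subseteq[n]}\psi_T,\qquad \psi_T(\bx)=\prod_{i\in T}f_i^1(x_i)\prod_{i\notin T}f_i^0(x_i),
\]
and the terms are orthogonal.

Let $\psi$ be the sum of the terms with $K(Q)+2|T|\le k$. Let $B$ be a sum of independent Bernoulli$(\beta_i)$ variables. Then
\[
\|\psi\|_2^2=\langle\psi,\sqrt p\rangle=1-\eta,\qquad \eta:=\P\bigl(K(Q)+2B>k\bigr).
\]
Here $\eta<1$, since $K(Q)+2B$ has mean $W_Q<k$.

Each term $\psi_T\psi_{T'}$ of $\psi^2$ is a product of integrable factors. Outside $T\cup T'$ these factors are proportional to $q_i$, and $K(Q)+|T\cup T'|\le k$. By Lemma~\ref{lem:outlier}, $\phi$ therefore has mean $\alpha$ under the probability density $\psi^2/\|\psi\|_2^2$.

For unit vectors $f,g$ in $L^2$, Cauchy--Schwarz gives
\begin{equation}\label{eq:tv}
\tfrac12\|f^2-g^2\|_1\le\tfrac12\|f-g\|_2\,\|f+g\|_2=\sqrt{1-\langle f,g\rangle^2}.
\end{equation}
Taking $f=\sqrt p$ and $g=\psi/\|\psi\|_2$ yields $|\E_P\phi-\alpha|\le\sqrt\eta$.

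For $0\le t\le1/2$ we have $\E e^{2tB}\le\exp\bigl((2t+4t^2)\sum_i\beta_i\bigr)$. Hence
\[
\eta\le\exp\bigl(-t(k-W_Q)+2t^2k\bigr).
\]
The choice $t=(k-W_Q)/(4k)$ gives $\eta\le\exp\bigl(-(k-W_Q)^2/(8k)\bigr)$. Now let $W_Q\downarrow W$. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}(ii)}

\begin{lemma}\label{lem:greedy}
There are $N\ge(W-4)/6$ disjoint intervals with the following property. Each has a permutation $\pi$ with $\pi^2=\mathrm{id}$ such that the joint density $p$ of its observations satisfies $\int\sqrt{p\cdot(p\circ\pi)}\le1/e$.
\end{lemma}

\begin{proof}
For an interval $I$, let $d(I)=|I|^{-1}\sum_{i,j\in I}\beta(P_i,P_j)$. This vanishes on singletons. Scan $[n]$ from the left, and close the current interval as soon as $d\ge2$. This produces $N$ intervals and a possibly empty remainder.

Call each interval without its last point a piece, and call a nonempty remainder a piece too. Every piece has $d<2$, so it contains an index $j$ with $\sum_i\beta(P_i,P_j)<2$, the sum running over the piece. Set $Q_i=P_j$ on that piece, and set $Q_i=P_i$ at the $N$ last points. Then $K(Q)\le2N$, so $W\le2N+4(N+1)=6N+4$.

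Identify one of the $N$ intervals $I$ with $\mathbb Z/|I|\mathbb Z$, and consider the reflections $\pi_c(i)=c-i$. The average over $c$ of $\sum_i\beta(P_i,P_{\pi_c(i)})$ equals $d(I)\ge2$. So for some $c$,
\[
\int\sqrt{p\cdot(p\circ\pi_c)}=\prod_{i\in I}\bigl(1-\beta(P_i,P_{\pi_c(i)})\bigr)^{1/2}\le1/e .\qedhere
\]
\end{proof}

The hypothesis forces $W>9\times10^6$. Keep $N=\lceil(W-4)/6\rceil\le W/5$ of the intervals from Lemma~\ref{lem:greedy} as windows. On each, put
\[
\tilde u=\frac{\sqrt p-\sqrt{p\circ\pi}}{\sqrt p+\sqrt{p\circ\pi}},\qquad\text{with }0/0=0 .
\]
Since $\tilde u\circ\pi=-\tilde u$, we have $\Av\tilde u=0$. Where $p>0$, we have $r(\tilde u)=1-\sqrt{(p\circ\pi)/p}$. Hence $\E_P\,r(\tilde u)\ge1-1/e$.

Use the bet $u=0.95\,\tilde u$, so that $b=0.95$ and $\gamma=38$. Concavity and $r(0)=0$ give $\E_P\,r(u)\ge0.95(1-1/e)\ge0.6$. The variables $r(u_j)$ are independent and lie in $[-38,1]$. By Hoeffding's inequality, with probability at least $1-\delta$,
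\[
R\ge0.6N-28\sqrt{N\ell}.
\]
Since $k\le N$, we have $v\le4334N$ and $7\sqrt{v\ell}\le461\sqrt{N\ell}$. Finally,
\[
0.6N-489\sqrt{N\ell}\ge W/10-0.4-219\sqrt{W\ell}>k .
\]
Theorem~\ref{thm:exact} now gives $\E_P\phi\ge(1-\delta)(1-3\delta)\ge1-4\delta$. \qed

\subsubsection{Proof of Proposition~\ref{prop:locate}}

On an interval from Lemma~\ref{lem:greedy}, the total variation distance between $p$ and $p\circ\pi$ is at least $1-1/e$. So $p$ is at distance at least $(1-1/e)/2>0.3$ from every exchangeable law. This proves $W\le6D+4$.

Conversely, fix a product law $Q$ and one of the $D$ intervals $I$. Either $Q$ changes inside $I$, or $Q$ is i.i.d.\ on $I$. In the second case, \eqref{eq:tv} gives
\[
0.09\le1-\prod_{i\in I}\bigl(1-\beta(P_i,Q_i)\bigr)\le\sum_{i\in I}\beta(P_i,Q_i).
\]
In both cases $I$ contributes at least $0.18$ to the objective in \eqref{eq:W}. \qed

\subsection{Proof of Theorem~\ref{thm:bets}}

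\noindent\textbf{Step 1: one window.}
Drop the index $j$ and write $u=u^*$. Jensen's inequality gives $q\le\Av p$, so $q$ is integrable. Since $q$ is permutation invariant, $\int qu=0$, and likewise $\int qu'=0$ for every bet $u'$. At every point, one of the following holds:
\[
\text{(a)}\ \ p=q(1+u)^2,\qquad\qquad\text{(b)}\ \ u=1\text{ and }p\ge4q .
\]
In either case $u$ maximizes the concave function $x\mapsto p\,r(x)-2qx$ on $[-1,1]$, with $p\,r(x)$ read as $0$ when $p=0$. Integrating shows that $\E_P\,r(u')\le\rho_j$ for every bet $u'$. Taking $u'=0$ gives $\rho_j\ge0$, and $r\le1$ gives $\rho_j\le1$.

Define
\[
f(z)=q+(p-q-qu^2)\,z+qu^2z^2,\qquad\text{so that }f(1)=p .
\]
Let $z=e^{\ii\theta}$. In case (a), $f(z)=q(1+uz)^2$. In case (b), $f(z)=z\,(p-q|1-z|^2)$. In both cases,
\begin{equation}\label{eq:disc}
|f(z)|=p-qu\,|1-z|^2,\qquad \bigl(\sqrt{|f(z)|}-\sqrt p\bigr)^2\le qu^2\theta^2 .
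\end{equation}
The inequality is the triangle inequality in case (a), and $(\sqrt x-\sqrt y)^2\le|x-y|$ in case (b). By \eqref{eq:disc}, $|f(z)|$ is a probability density.

The three coefficients of $f$ have nonnegative integrals. For the middle one, this holds because its integral equals $\int\bigl(p-q(1+u)^2\bigr)$. The integrals sum to one. Hence $\int f(z)=\E z^{Y_j}$ for a random variable $Y_j\in\{0,1,2\}$.

In both cases $p-q+qu^2=p\,r(u)$, so $\E Y_j=\rho_j$. Consequently
\[
\mathrm{Var}\,Y_j\le2\rho_j,\qquad \int qu^2=\P(Y_j=2)\le\rho_j/2 .
\]

\noindent\textbf{Step 2: all windows.}
Let $p$ now denote the joint density. Put $G_\theta=e^{-\ii\rho\theta}\bigotimes_jf_j(e^{\ii\theta})$ and $Y=\sum_jY_j$, with the $Y_j$ independent.

The function $|G_\theta|$ is a product of probability densities. Squared Hellinger distance is subadditive over products, so \eqref{eq:disc} gives
\[
\bigl\||G_\theta|-p\bigr\|_1\le2\,\bigl\|\sqrt{|G_\theta|}-\sqrt p\bigr\|_2\le|\theta|\sqrt{2\rho}.
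\]
Cauchy--Schwarz under the density $|G_\theta|$ gives
\[
\bigl\|G_\theta-|G_\theta|\bigr\|_1^2\le2-2\re\int G_\theta=2-2\,\E\cos\bigl(\theta(Y-\rho)\bigr)\le2\rho\theta^2 .
\]
Therefore $\|G_\theta-p\|_1\le2\sqrt{2\rho}\,|\theta|$ for all real $\theta$.

\medskip\noindent\textbf{Step 3: proof of (i).}
Put $a=k-\rho$ and $g(x)=\cos(\pi x/a)\,\mathbf 1\{|x|\le a/2\}$. Let $\Theta$ have density proportional to the squared modulus of the Fourier transform of $g$. Its characteristic function vanishes outside $[-a,a]$, and
\[
\E\Theta^2=\|g'\|_2^2/\|g\|_2^2=\pi^2/a^2 .
\]
Hence $\tilde p=\E\,G_\Theta$ is a linear combination of the coefficients of $z^0,\ldots,z^k$ in $\bigotimes_jf_j(z)$.

Each such coefficient is a sum of products in which all but at most $k$ factors are the invariant functions $q_j$. Splitting the other factors into positive and negative parts shows that $\tilde p$ is a linear combination of laws in $\Wk$. Thus $\int(\phi-\alpha)\tilde p=0$, and
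\[
|\E_P\phi-\alpha|\le\|\tilde p-p\|_1\le2\sqrt{2\rho}\;\E|\Theta|\le\frac{9\sqrt\rho}{k-\rho}.
\]

\noindent\textbf{Step 4: proof of (ii).}
Concavity gives $\E_PR\ge b\rho$. Each $r(bu_j^*)$ lies in an interval of length at most $2/(1-b)$. By Hoeffding's inequality, with probability at least $1-\delta$,
\[
R\ge b\rho-\sqrt{2N\ell}/(1-b).
\]
Since $k\le N$, we have $v\le14N/(1-b)^2$. As $7\sqrt{14}+\sqrt2<28$, Theorem~\ref{thm:exact} applies on this event. \qed

\subsection{Proof of Theorem~\ref{thm:weak}}

\noindent\textbf{Part (ii).}
Since $\int g_i\,dQ_0=0$ and $\kappa\to0$, a Taylor expansion gives $\beta(P_i,Q_0)=(1+O(\kappa))\|g_i\|^2/4$. Taking $Q=Q_0^n$ in \eqref{eq:W} shows that $W\le(1+O(\kappa))\En$. Since $\En\to\infty$, Theorem~\ref{thm:main}(i) applies.

\medskip\noindent\textbf{The bets.}
Put $\eta=\kappa\sqrt m$, so that $\eta\to0$ and $N\eta^2=n\kappa^2\le\En/c_0$. Write $\E_0$ and $\|\cdot\|_2$ for expectation and norm under $Q_0^m$. On window $j$, define
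\[
U=\frac12\sum_{i\in I_j}(g_i-\bar g_j)(X_i),\qquad e_j=\frac12\sum_{i\in I_j}\|g_i-\bar g_j\|^2\le\frac{\eta^2}2 .
\]
The functions $g_i-\bar g_j$ sum to zero, so $\Av U=0$. Direct computation gives
\[
\E_PU=e_j,\qquad \E_0U^2=\frac{e_j}2,\qquad \sum_je_j=\En-\frac m2\sum_j\|\bar g_j\|^2=(1-o(1))\En .
\]
Under $Q_0^m$, $U$ is a sum of $m$ independent centered terms bounded by $\kappa$. Hence $\E_0U^4\le3\eta^4$.

Fix a constant $A\ge1$, and let $U'$ be $U$ clipped to $[-A\eta,A\eta]$. Then $u_j=U'-\Av U'$ is a bet with $b=2A\eta$, for large $n$. Write $u_j=U-Z$, where $Z=(U-U')-\Av(U-U')$. Since $\Av$ is an orthogonal projection in $L^2(Q_0^m)$,
\[
\E_0Z=0,\qquad \|Z\|_2\le\|U-U'\|_2\le\frac{(\E_0U^4)^{1/2}}{A\eta}\le\frac{2\eta}A .
\]
The likelihood ratio $\Lambda=\prod_{i\in I_j}(1+g_i(X_i))$ satisfies $\|\Lambda-1\|_2^2\le e^{\eta^2}-1\le4\eta^2$ for large $n$. Therefore
\begin{align}
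\E_Pu_j&=e_j-\E_0[Z(\Lambda-1)]\ge e_j-4\eta^2/A,\label{eq:mean}\\
\E_Pu_j^2&\le(\|U\|_2+\|Z\|_2)^2+b^2\|\Lambda-1\|_2\le e_j/2+6\eta^2/A+O(\eta^3).\notag
\end{align}
Implied constants may depend on $A$ and $c_0$.

\medskip\noindent\textbf{Part (i).}
Since $r(u)=2u-2u^2+O(b^3)$ on $[-b,b]$, the last two bounds give
\[
\E_P\,r(u_j)\ge e_j-20\eta^2/A-O(\eta^3).
\]
Take $A=40/(c_0\varepsilon)$, which exceeds $1$ because $c_0\le1/2$. Summing over the windows gives $\E_PR\ge(1-\varepsilon/2-o(1))\En$.

Also $\mathrm{Var}_P\,R\le N\gamma^2=O(\En)$ and $v=O(\En)$. Choose $\ell=\sqrt{\En}$, so that $\delta\to0$ and $7\sqrt{v\ell}=O(\En^{3/4})$. By Chebyshev's inequality, $R\ge k+7\sqrt{v\ell}$ with probability tending to one. Theorem~\ref{thm:exact} gives $\E_P\phi\to1$.

\medskip\noindent\textbf{Part (iii).}
Take $A=8/c_0$ and use the bound \eqref{eq:cons}. The assumptions force $m\ge2$ for large $n$, so $\hat L\le N\le n-1$. This is a nonrandomized DF-LCB, and hence an instance of CLOCC by universality. By \eqref{eq:mean},
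\[
\E_P\,\frac1b\sum_ju_j\ge\frac{(1/2-o(1))\En}{2A\eta}\ge(1-o(1))\,\frac{c_0^2\,n\kappa}{32\sqrt m}.
\]
The variance of $\sum_ju_j/b$ is at most $N$. Moreover $\sqrt N=o(n\kappa/\sqrt m)$, because $n\kappa^2\to\infty$. Chebyshev's inequality completes the proof. \qed

\end{document}
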